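# How large was the seed? A critical size ratio in the uniform attachment model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a large unlabeled uniform attachment tree remembers the size of its seed. We show that it does up to a universal constant factor: if the ratio of the sizes of two seeds exceeds this constant, then their limiting total variation distance tends to 1 as the larger size tends to infinity, whatever their shapes. The constant cannot be taken close to 1. The $k$-vertex star and the random seed obtained by growing it to size $\lambda k$ become perfectly distinguishable as $k\to\infty$ if $\lambda>\lambda_c$, and do not if $\lambda<\lambda_c$. Here $\lambda_c\in(1.11,2)$ is determined by the radius of convergence of an explicit series over rooted trees.

## 1 Introduction

A uniform attachment tree grows one vertex at a time, each newcomer being joined to a uniformly chosen earlier vertex. Write $\mathrm{UA}(N,S)$ for the isomorphism class of the $N$-vertex tree grown in this way from a seed tree $S$. Bubeck, Eldan, Mossel and Rácz [3] studied the nonincreasing limit
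$$\delta(S,T)=\lim_{N\to\infty}\mathrm{TV}\big(\mathrm{UA}(N,S),\mathrm{UA}(N,T)\big).$$
They proved that $\delta(S,T)>0$ for nonisomorphic seeds with at least three vertices. They also proved that $\delta(S_k,T)\to1$ for fixed $T$, where $S_k$ is the star on $k$ vertices.

Is the second result about stars, or about size? More generally, can a difference in size alone force $\delta$ to be close to 1? There is reason for doubt. For $n\ge|S|$, the law of $\mathrm{UA}(N,S)$ is a mixture of the laws of $\mathrm{UA}(N,T)$ over $n$-vertex seeds $T$. No test can therefore separate $S$ from all these seeds at once, and one might expect some of them to imitate $S$ well. Our main result is that none does, once $n$ is large and exceeds a constant multiple of $|S|$.

**Theorem 1.** *There is a universal constant $C$ such that for all trees $S$ and $T$ with $|S|=k\le n=|T|$ and $n\ge2$,*
$$1-\delta(S,T)\le C\exp\left(-\frac{n^{1-Ck/n}}{C\log n}\right).$$

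In particular, $\delta(S,T)\to1$ whenever $|T|\to\infty$ and $|T|\ge2C|S|$. It is tempting to think that any ratio above 1 should do. This is false, and for a star and its own future we find the exact threshold.

The *limbs* of a rooted tree are the subtrees rooted at the children of its root. For rooted trees $\tau,\sigma$, define recursively
$$\langle\tau,\sigma\rangle=\sum_{I}\ \prod_{(\alpha,\beta)\in I}(|\alpha|+|\beta|-1)\,\langle\alpha,\beta\rangle ,\tag{1}$$
where $I$ runs over all partial matchings, including the empty one, between the limbs of $\tau$ and those of $\sigma$. Isomorphic limbs at different children count as distinct. Let $u(\tau)$ be the probability that uniform attachment from a single root has shape $\tau$ when it has $|\tau|$ vertices. Summing over isomorphism classes of rooted trees, put
$$F(z)=\sum_\tau u(\tau)\langle\tau,\tau\rangle z^{|\tau|-1}=1+2z+7z^2+\tfrac{86}{3}z^3+\cdots .$$
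Let $z_c$ be the radius of convergence of $F$, and define $\lambda_c>1$ by
$$\frac{\lambda_c(\lambda_c-1)}{(2\lambda_c-1)^2}=z_c .$$

**Theorem 2.** *We have $1.11<\lambda_c<2$. Let $\Delta_k(\lambda)=\mathbb E\,\delta\big(S_k,\mathrm{UA}(\lfloor\lambda k\rfloor,S_k)\big)$, the expectation being over the random second seed.*

*(a) If $1<\lambda<\lambda_c$, then $\limsup_k\Delta_k(\lambda)<1$. Moreover, this limit superior is $O(\sqrt{\lambda-1})$ as $\lambda\downarrow1$.*

*(b) If $\lambda>\lambda_c$, then $\Delta_k(\lambda)\to1$.*

Let $\lambda_*$ be the infimum of those $\lambda\ge 1$ for which $\delta(S,T)\to1$ along every sequence of pairs with $|T|\to\infty$ and $|T|\ge\lambda|S|$. The two theorems show that this critical ratio is nontrivial:
$$1.11<\lambda_c\le\lambda_*<\infty .$$
We do not determine $\lambda_*$ itself. Stars also show that the exponent in Theorem 1 has the right form.

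**Theorem 3.** *There is a universal constant $C$ such that for all $2\le k\le n$, some tree $T$ with $n$ vertices satisfies*
$$1-\delta(S_k,T)\ge\exp\big(-Cn^{1-k/(16n)}\big).$$

Thus for a large fixed ratio $\lambda=n/k$ and $n\to\infty$, the largest possible value of $1-\delta$ is $\exp(-n^{1-\Theta(1/\lambda)})$.

### 1.1 Our approach and comparison with the case of a star

The star theorem of [3] uses a single statistic, which is small when the seed is a large star, and gives $1-\delta(S_k,T)=O(k^{-1/4})$ for fixed $T$. By the mixture observation above, a test for general large seeds has to be tailored to the seed.

Our test looks at branches that hold a fraction of order $(\log n)/n$ of the observed tree. If the seed is much smaller than $n$, many such branches grew from a single vertex, and these are ordinary uniform attachment trees. If the seed is $T$, nearly all such branches grew from branches of $T$ with at least order $\log n$ vertices, and $T$ has fewer than $2n$ branches. We prove that a rooted seed with $j$ vertices, whatever its shape, can account for only an $e^{-\Omega(j)}$ fraction of ordinary uniform attachment trees. The branches of $T$ are therefore too few to account for what the small seed produces.

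Theorem 2 comes from symmetry. The leaves of a star are interchangeable, so the observer sees only the empirical distribution of the trees grown from them. What this reveals about an intermediate time is governed by an operator on rooted trees. The threshold is the point where its trace becomes infinite.

### 1.2 Further related work

The influence of the seed was first studied for preferential attachment [4, 5], and later for affine rules [12]. Work on locating the root or the seed of a uniform attachment tree includes [2, 6, 11]. In [6, 11] the size of the seed is taken as known.

The closest result beyond [3] is due to Rácz and Sridhar [14, Theorem 1.8]. They show that two trees sharing their first $n$ steps can be told from an independent pair with error tending to zero as $n\to\infty$. This implies that $\delta(S,\mathrm{UA}(n,S))\to1$ in probability for fixed $S$. Theorem 1 covers every $T$ rather than a typical one, and lets $S$ have size proportional to $|T|$. A different model of correlated trees is treated in [1].

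The authors of [3] ask for conditions under which $\delta\to1$ along two sequences of seeds. Theorem 1 gives one that does not involve shapes. The ideas we borrow are described in Section 5.1.

## 2 Branches and their sizes: a simple example

This section collects standard facts and proves Theorem 3, which shows in the simplest way how a star can hide a larger seed.

### 2.1 Preliminary facts

For a rooted tree $\tau$, let $P^N_\tau$ be the law of $\mathrm{UA}(N,\tau)$ as a rooted tree, with $P_\tau^N=0$ if $N<|\tau|$. The one-vertex tree is $\bullet$, so $u(\omega)=P_\bullet^{|\omega|}(\omega)$. We write $\alpha\circ\beta$ for the tree obtained from $\alpha$ by adding $\beta$ as a new limb.

A *branch* of a tree is one of the two components left by deleting an edge, rooted at its endpoint of that edge. There are at most $4^j$ rooted trees with at most $j$ vertices.

Deleting the seed edges from $\mathrm{UA}(N,T)$ leaves one tree at each $v\in T$. Call its size $N_v$. The *grown version* of a subtree of $T$ is that subtree together with the trees at its vertices. Throughout, the $W_v$ are independent standard exponential variables.

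**Fact 1** (Pólya urn). *The vector $(N_v)$ is uniform over the compositions of $N$ into $|T|$ positive parts, and $(N_v/N)$ converges in law to $(W_v/\sum_wW_w)$. Given their sizes $b_i$, the grown versions of disjoint rooted subtrees $\tau_i$ of $T$ are independent, with laws $P^{b_i}_{\tau_i}$.*

**Fact 2** (see [2, Proposition 1]). *If $\omega_v$ is the subtree of descendants of $v$, including $v$, then*
$$u(\omega)^{-1}=|\mathrm{Aut}(\omega)|\prod_{v\ne\text{root}}|\omega_v| .$$
*Hence $u(\alpha\circ\beta)\le u(\alpha)u(\beta)/|\beta|$, with equality if $\beta$ is not a limb of $\alpha$. Under $P^N_\bullet$, the limb sizes are distributed as the cycle lengths of a uniform permutation of $N-1$ points.*

**Fact 3.** *The affinity $\mathrm{aff}(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$ does not decrease when a Markov kernel is applied to both laws. It satisfies*
$$1-\mathrm{TV}\le\mathrm{aff}\le\sqrt{1-\mathrm{TV}^2},\qquad \mathrm{aff}^{-2}\le\sum_\omega \frac{P(\omega)^2}{Q(\omega)},$$
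*and $\mathrm{aff}(P,Q)\le\sqrt{P(E^c)}+\sqrt{Q(E)}$ for every event $E$.*

We also use the Chernoff bounds $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ for binomial $X$, and $\mathbb P(W_1+\dots+W_j>2j)\le e^{-j/4}$.

### 2.2 Hiding in a star: a proof of Theorem 3

By the Markov property, $1-\delta(S_k,T)\ge\mathbb P(\mathrm{UA}(n,S_k)=T)$. It therefore suffices to find a set of at most $\exp(O(n^{1-k/(16n)}))$ trees that contains $\mathrm{UA}(n,S_k)$ with probability at least $1/2$.

Let $J=\lfloor\frac14\log n\rfloor$, and call a leaf $v$ of the star *light* if $N_v\le J$. The tree is determined by two pieces of data:

- the number of light leaves carrying each rooted shape, for which there are at most $(n+1)^{4^J}\le(n+1)^{\sqrt n}$ possibilities;
- the rooted tree left after removing the trees at the light leaves. Call its size $R$.

Put $\eta=(k-1)/(n-1)\ge k/(2n)$. Fact 1 gives $\mathbb P(N_v>i)\le(1-\eta)^i$, so
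$$\mathbb E[N_v\mathbf 1_{N_v>J}]\le(J+\eta^{-1})e^{-\eta J}\le2\eta^{-1}e^{-\eta J/2}\le 4\eta^{-1}n^{-k/(16n)}.$$
The tree at the center has mean size $n/k$. This is at most $2n^{1-k/n}$, since $(\log y)/y$ decreases for $y\ge e$ and so $n^{k/n}\le 2k$. Hence $\mathbb ER\le6n^{1-k/(16n)}$.

With probability at least $1/2$ we have $R\le2\mathbb ER$, which leaves at most $4^{2\mathbb ER}$ possibilities for the second piece of data. Since $\sqrt n\log(n+1)=O(n^{15/16})$, the theorem follows. ∎

## 3 Proof of Theorem 1

For a rooted tree $\tau$, define
$$A(\tau)=\lim_{N\to\infty}\mathrm{aff}(P^N_\tau,P^N_\bullet).$$
By Fact 3 the sequence is nondecreasing, so $A(\tau)$ bounds each of its terms.

### 3.1 Unexplained branches

**Proposition 1.** *There are universal constants $c_0,C_0>0$ such that $A(\tau)\le C_0e^{-c_0|\tau|}$ for every rooted tree $\tau$.*

We first deduce the theorem, and prove the proposition in the next two subsections.

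**Proof of Theorem 1.** By adjusting $C$, we may assume that $n$ exceeds any given constant. Let $D=\max\{48,16/c_0\}$ and
$$L=D\log n,\qquad\kappa=\max\{k,\lceil n/L\rceil\},\qquad x=L\kappa/n,\qquad\mu=\kappa e^{-5x},\qquad m=\lfloor\mu/48\rfloor .$$
Since $x\le Lk/n+2$, we have $\mu\ge e^{-10}n^{1-5Dk/n}/L$. So it suffices to prove
$$1-\delta(S,T)\le9e^{-\mu/64}.\tag{2}$$
We may assume that $\mu\ge48$. Then $m\ge1$, $2m+1\le\mu/16$, and $mL\le nxe^{-5x}/48<n$.

*The statistic.* Let $\mathcal B$ be the set of branches of $T$ with at least $L/4$ vertices. Then $|\mathcal B|\le2n$, and $A(\tau)\le n^{-3}$ for $\tau\in\mathcal B$ by Proposition 1. Call a rooted tree $\omega$ *explained* if $P_\tau^{|\omega|}(\omega)>u(\omega)$ for some $\tau\in\mathcal B$. Since $\sum_\omega\min(P^b_\tau(\omega),P^b_\bullet(\omega))\le A(\tau)$, for every $b$ we have
$$P^b_\bullet(\text{explained})\le 2n\cdot n^{-3}\le\tfrac12,\qquad P^b_\tau(\text{unexplained})\le n^{-3}\quad(\tau\in\mathcal B).\tag{3}$$
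Put $\ell=LN/n$. For an $N$-vertex tree, let $Z$ be the maximum number of vertex-disjoint unexplained branches with at least $\ell$ vertices each. This depends only on the unlabeled tree.

*Under $S$, the statistic is large.* By conditioning on $\mathrm{UA}(\kappa,S)$, we may assume that the seed has exactly $\kappa$ vertices.

Except with probability $e^{-\kappa/4}+e^{-\mu/8}$, we have $\sum_w W_w\le2\kappa$, and at least $\mu/2$ seed vertices have $W_v>5x$. Each of these has $W_v/\sum_wW_w>\frac52L/n$. By Fact 1, up to the same error as $N\to\infty$, at least $\mu/2$ seed vertices have $N_v\ge2\ell+1$.

Condition on $(N_v)$ and take such a vertex $v$. The first vertex attached to $v$ is the root of a branch whose size $b$ is uniform on $\{1,\dots,N_v-1\}$. Given $b$, its shape has law $P^b_\bullet$. By (3), this branch is unexplained and has at least $\ell$ vertices with probability at least $1/4$. These events are independent over $v$, and the branches are disjoint. Another Chernoff bound gives
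$$\limsup_N\mathbb P_S(Z<\mu/16)\le e^{-\kappa/4}+e^{-\mu/8}+e^{-\mu/64}\le3e^{-\mu/64}.\tag{4}$$

*Under $T$, the statistic is small.* Every branch of $\mathrm{UA}(N,T)$ is of one of three kinds:

1. It is the grown version of a member of $\mathcal B$.
2. It is contained in the grown version of a *small piece*, meaning a single vertex of $T$ or a branch of $T$ with fewer than $L/4$ vertices.
3. It contains all of $T$.

A disjoint family has at most one member of the third kind. So if $Z\ge2m+1$, then a family realizing $Z$ has $m$ members of the first kind or $m$ members of the second.

In the first case, some $m$ disjoint members of $\mathcal B$ all have unexplained grown versions. By Fact 1 and (3), this has probability at most $(2n)^mn^{-3m}\le e^{-m}$.

In the second case, some union $U$ of at most $m$ small pieces has $\sum_{v\in U}N_v\ge m\ell$. There are at most $(3n)^m$ choices of $U$, and each has size $i\le mL/4$. For a fixed $U$, the probability converges to
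$$\mathbb P\big(\mathrm{Beta}(i,n-i)\ge mL/n\big)=\mathbb P\big(\mathrm{Bin}(n-1,mL/n)\le i-1\big)\le e^{-mL/16}\le n^{-3m},$$
because the binomial has mean at least $mL/2$. The second case thus has limiting probability at most $e^{-m}$ as well.

Hence $\limsup_N\mathbb P_T(Z\ge\mu/16)\le2e^{-m}\le6e^{-\mu/64}$. Together with (4), this proves (2). ∎

### 3.2 A cutting inequality

Let $\gamma(j)=\Gamma(\frac{j+1}2)/\Gamma(\frac j2)$. This is increasing by log-convexity of $\Gamma$, and it satisfies $\gamma(1)=\pi^{-1/2}$ and $\gamma(j)\gamma(j+1)=j/2$. Hence $\gamma(j)\le\sqrt{j/2}$, and $\gamma(j)\ge\sqrt j/2$ for $j\ge2$. Define
$$a(j)=\frac{2^{(j-1)/2}\,\Gamma(\frac{j+1}2)}{\sqrt{\Gamma(j)}},\qquad\widetilde A(\tau)=a(|\tau|)A(\tau).$$
The duplication formula gives $a(j)^2=\sqrt\pi\,\gamma(j)$, so $1\le a(j)\le2j^{1/4}$.

**Lemma 1.** *If $|\beta|\ge2$, then $\widetilde A(\alpha\circ\beta)\le3|\beta|^{-1/2}\widetilde A(\alpha)\widetilde A(\beta)$.*

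**Proof.** Put $r=|\alpha|$, $s=|\beta|$ and $j=r+s$. By Fact 1, the grown version of $\beta$ has size $b$ with probability
$$p_N(b)=\binom{b-1}{s-1}\binom{N-b-1}{r-1}\Big/\binom{N-1}{j-1}\le\frac{1+o(1)}{N\,B(s,r)}\Big(\frac bN\Big)^{s-1}\Big(1-\frac bN\Big)^{r-1},$$
uniformly in $b$, where $B$ is the beta function. Moreover,
$$P^N_{\alpha\circ\beta}(\omega)=\sum_{\alpha'\circ\beta'=\omega}p_N(|\beta'|)\,P_\alpha^{|\alpha'|}(\alpha')\,P_\beta^{|\beta'|}(\beta').$$
Multiply by $u(\omega)$, and use $u(\omega)\le u(\alpha')u(\beta')/|\beta'|$ in each term. Taking square roots, using their subadditivity and summing over $\omega$ gives
$$\mathrm{aff}(P^N_{\alpha\circ\beta},P^N_\bullet)\le A(\alpha)A(\beta)\sum_b\sqrt{p_N(b)/b}.$$
By convergence of Riemann sums, the limit superior of the last sum is at most
$$\frac{B(\frac s2,\frac{r+1}2)}{\sqrt{B(s,r)}}=\frac{\sqrt2}{\gamma(s)}\cdot\frac{a(r)a(s)}{a(j)}\le\frac3{\sqrt s}\cdot\frac{a(r)a(s)}{a(j)}.\qquad∎$$

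### 3.3 Trees with small limbs, and the induction

Lemma 1 is useful only when there is a large limb to cut. Otherwise the root has high degree, and this can be detected directly. Let $K=12^4$.

**Lemma 2.** *There is $c>0$ such that $A(\tau)\le2e^{-c|\tau|}$ whenever all limbs of $\tau$ have fewer than $K$ vertices.*

**Proof.** Let $j=|\tau|$. Since $A\le1$ and we may decrease $c$, it is enough to treat large $j$. The root has degree $d\ge(j-1)/K$. Let $E$ be the event that at least $h=\lceil d/4\rceil$ limbs have more than $N/(4j)$ vertices.

Except with probability $e^{-j/4}+e^{-d/16}$, we have $\sum_wW_w\le2j$, and at least $d/4$ children $v$ of the root have $W_v>1/2$. By Fact 1, $\limsup_NP_\tau^N(E^c)\le e^{-j/4}+e^{-d/16}$.

In a uniform permutation, the expected number of ordered $h$-tuples of distinct cycles of lengths $b_1,\dots,b_h$ is at most $\prod_ib_i^{-1}$. So Fact 2 gives, for large $j$,
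$$\limsup_NP_\bullet^N(E)\le\frac{(\log4j)^h}{h!}\le e^{-h}.$$
The last inequality of Fact 3 completes the proof. ∎

**Proof of Proposition 1.** We show by induction on $j=|\tau|$ that $\widetilde A(\tau)\le4j^{1/4}e^{-cj}$. If all limbs have fewer than $K$ vertices, this follows from Lemma 2. Otherwise $\tau=\alpha\circ\beta$ with $s=|\beta|\ge K$, and Lemma 1 gives
$$\widetilde A(\tau)\le3s^{-1/2}\cdot4j^{1/4}\cdot4s^{1/4}e^{-cj}=12s^{-1/4}\cdot4j^{1/4}e^{-cj}\le4j^{1/4}e^{-cj}.$$
Since $A\le\widetilde A$, the proposition holds with $c_0=c/2$. ∎

## 4 Proof of Theorem 2

The numerical bounds on $\lambda_c$ are proved in Appendix A.

### 4.1 Continuous time

Let $Y_r(S)$ be the tree at time $r$ when, starting from $S$, each vertex acquires new neighbors at rate 1. The jump chain is uniform attachment and is independent of the size process. If $|S|=j$, then
$$\mathbb P(|Y_r(S)|=N)=\binom{N-1}{j-1}e^{-jr}(1-e^{-r})^{N-j}.\tag{5}$$
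For $\lambda>1$, put
$$t=\log\lambda,\qquad\theta=\lambda-1,\qquad z=\frac{\lambda(\lambda-1)}{(2\lambda-1)^2},\qquad\Lambda=\frac{\lambda}{2\lambda-1}F(z).$$
Since $z$ increases with $\lambda$, the quantity $\Lambda$ is finite for $\lambda<\lambda_c$ and infinite for $\lambda>\lambda_c$.

**Proposition 2.** *Let $T=Y_t(S_k)$.*

*(a) If $\Lambda<\infty$, then $\sup_k\mathbb E\,\delta(S_k,T)^2<1$. If $\Lambda<2$, this supremum is at most $2(\Lambda-1)$.*

*(b) If $\Lambda=\infty$, then $\mathbb E\,\delta(S_k,T)\to1$ as $k\to\infty$.*

**Proof of Theorem 2.** By convexity of total variation, $\mathbb E\,\delta(S_k,\mathrm{UA}(n,S_k))$ is nondecreasing in $n$. Also $|Y_{\log\lambda'}(S_k)|/k\to\lambda'$ in probability. Both parts therefore follow by applying Proposition 2 to a ratio $\lambda'$ strictly between $\lambda$ and $\lambda_c$. For the last assertion of (a), take $\lambda'=2\lambda-1$ and note that $\Lambda=1+O(\lambda'-1)$ as $\lambda'\downarrow1$. ∎

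### 4.2 An operator and its trace

Write $Y_r=Y_r(\bullet)$, regarded as a rooted tree, and let $(U_N)$ be its jump chain. Then $e^{-r}|Y_r|$ has bounded moments of every order and converges almost surely to a standard exponential variable $W$, independent of $(U_N)$.

For $|\tau|=j$, the Markov property makes $\mathbb P(U_j=\tau\mid U_N)$ a reverse martingale in $N$. Call its limit $p_\tau$. It lies in $[0,1]$, has mean $u(\tau)$, and is independent of $W$. Define
$$g_\tau=\frac{W^{j-1}}{(j-1)!}\cdot\frac{p_\tau}{u(\tau)}.\tag{6}$$

**Lemma 3.** $\mathbb E[g_\tau g_\sigma]=\langle\tau,\sigma\rangle$.

**Proof.** Let $g^r_\tau$ be the density of the law of $Y_r(\tau)$ with respect to that of $Y_r$. By (5) and Bayes' rule, with $N=|Y_r|$,
$$g^r_\tau(Y_r)=\binom{N-1}{j-1}(e^r-1)^{1-j}\,\frac{\mathbb P(U_j=\tau\mid U_N)}{u(\tau)} .$$
This converges to $g_\tau$ almost surely and in every $L^p$ with $p<\infty$.

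Put $y=1-e^{-r}$. By Fact 2 and (5), the limbs of $Y_r$ form a Poisson process on rooted trees with intensity $\nu(\omega)=y^{|\omega|}u(\omega)/|\omega|$. The limbs of $Y_r(\tau)$ consist of such a process together with an independent copy of $Y_r(\alpha)$ for each limb $\alpha$ of $\tau$. The density of $Y_r(\alpha)$ with respect to $\nu$ is
$$f_\alpha(\omega)=\frac{1-y}{y}\,|\omega|\,g^r_\alpha(\omega).$$

We use the multivariate Mecke formula [10, Chapter 4]. It says that the expectation of a sum over ordered tuples of distinct Poisson points is found by integrating each point against $\nu$, the remaining points forming an independent copy of the process. It shows that
$$g_\tau^r=\sum_\iota\prod_\alpha f_\alpha(\iota(\alpha)),$$
where $\iota$ runs over injections from the limbs of $\tau$ to the limbs of the observed tree.

Multiply two such sums, and group the terms by the partial matching $I$ that records which images coincide. Apply the formula again. Each unmatched factor integrates to 1, so
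$$\mathbb E[g^r_\tau g^r_\sigma]=\sum_I\prod_{(\alpha,\beta)\in I}\int f_\alpha f_\beta\,d\nu=\sum_I\prod_{(\alpha,\beta)\in I}\frac{1-y}{y}\,\mathbb E\big[|Y_r|\,g^r_\alpha g^r_\beta\big].$$
As $r\to\infty$, each factor tends to $\mathbb E[Wg_\alpha g_\beta]$. By (6) and $\mathbb EW^{i+1}=(i+1)\mathbb EW^i$, this equals $(|\alpha|+|\beta|-1)\mathbb E[g_\alpha g_\beta]$. We have obtained the recursion (1). ∎

Now let
$$q_\tau=\mathbb P(Y_t=\tau)=\lambda^{-j}\theta^{j-1}u(\tau),\qquad\pi^s_\tau(\omega)=\mathbb P(Y_t=\tau\mid Y_{t+s}=\omega).$$
By (5) and Bayes' rule, with $N=|\omega|$,
$$\pi_\tau^s(\omega)=\mathbb P\Big(\mathrm{Bin}\big(N-1,\tfrac{\theta}{e^{t+s}-1}\big)=j-1\Big)\,\mathbb P(U_j=\tau\mid U_N=\omega).\tag{7}$$
Hence, as $s\to\infty$, the bounded reverse martingale $\pi_\tau^s(Y_{t+s})$ converges to
$$\pi_\tau=\mathbb P(Y_t=\tau\mid\mathcal T)=e^{-\theta W}\theta^{j-1}u(\tau)g_\tau,$$
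where $\mathcal T$ is the tail $\sigma$-field of $(Y_r)$. Define a matrix indexed by rooted trees:
$$M(\tau,\sigma)=\frac{\mathbb E[\pi_\tau\pi_\sigma]}{\sqrt{q_\tau q_\sigma}} .$$

**Lemma 4.** *As an operator on $\ell^2$, $M$ is a positive semidefinite contraction with 1 as a simple eigenvalue. Its trace is $\Lambda$.*

**Proof.** For $f\in\ell^2$, put $\varphi(\tau)=f(\tau)/\sqrt{q_\tau}$. Then
$$0\le f^{\top}Mf=\mathbb E\big[\mathbb E[\varphi(Y_t)\mid\mathcal T]^2\big]\le\mathbb E[\varphi(Y_t)^2]=\|f\|^2 .$$
The second inequality is an equality exactly when $\varphi(Y_t)$ almost surely equals a $\mathcal T$-measurable variable $\Phi$. In that case
$$\mathbb E[\pi_\bullet\mathbf 1_{\Phi\ne\varphi(\bullet)}]=\mathbb P(Y_t=\bullet,\ \Phi\ne\varphi(\bullet))=0 .$$
Since $\pi_\bullet=e^{-\theta W}>0$, this forces $\varphi$ to be constant. So the eigenvalue 1 is simple.

Finally, $\mathbb E[e^{-2\theta W}W^{2j-2}]=(1+2\theta)^{1-2j}\,\mathbb EW^{2j-2}$. With (6) and Lemma 3, this gives
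$$M(\tau,\tau)=\frac{\lambda^j\theta^{j-1}}{(2\lambda-1)^{2j-1}}u(\tau)\langle\tau,\tau\rangle=\frac\lambda{2\lambda-1}u(\tau)\langle\tau,\tau\rangle z^{j-1}.$$
Summing over $\tau$ gives $\Lambda$. ∎

In the next two subsections $m=k-1$. We write $\tau_0,\dots,\tau_m$ for the rooted trees grown by time $t$ at the center (index 0) and at the leaves of $S_k$. We write $\omega_0,\dots,\omega_m$ for the same trees at time $t+s$. The pairs $(\tau_i,\omega_i)$ are independent copies of $(Y_t,Y_{t+s})$, and the $\tau_i$ determine $T$.

### 4.3 Below the threshold

**Proof of Proposition 2(a).** Permute $\omega_1,\dots,\omega_m$ uniformly at random, which does not change the unlabeled tree. Given the $\tau_i$, the resulting vector has the following density with respect to its unconditional law:
$$\frac{\pi^s_{\tau_0}(\omega_0)}{q_{\tau_0}}\cdot\frac1{m!}\sum_{\rho}\prod_{i=1}^m\frac{\pi^s_{\tau_{\rho(i)}}(\omega_i)}{q_{\tau_{\rho(i)}}} .$$
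Here $\rho$ runs over permutations of $\{1,\dots,m\}$. Keep the $\tau_i$ fixed. As $s\to\infty$, the second moment of this density under the unconditional law converges to
$$\Psi=G(\tau_0,\tau_0)\cdot\frac1{m!}\sum_\rho\prod_{i=1}^mG(\tau_i,\tau_{\rho(i)}),\qquad G(\tau,\sigma)=\frac{M(\tau,\sigma)}{\sqrt{q_\tau q_\sigma}} .$$

Let $w_N$ and $w'_N$ be the laws of $|Y_{t+s}(S_k)|$ and $|Y_s(T)|$. The affinity between the laws of these two trees equals
$$\sum_N\sqrt{w_Nw'_N}\ \mathrm{aff}\big(\mathrm{UA}(N,S_k),\mathrm{UA}(N,T)\big)\le\sqrt{1-\delta(S_k,T)^2}.$$
By Fact 3, it is also at least the second moment above raised to the power $-1/2$. Letting $s\to\infty$ gives $1-\delta(S_k,T)^2\ge1/\Psi$. Jensen's inequality then yields
$$\mathbb E\,\delta(S_k,T)^2\le1-1/\mathbb E\Psi.\tag{8}$$

On averaging over the $\tau_i$, the first factor of $\Psi$ contributes $\Lambda$, and each cycle of $\rho$ of length $h$ contributes $\operatorname{tr}M^h$. Since $\Lambda<\infty$, Lemma 4 shows that $M$ has summable eigenvalues $1=a_0>a_1\ge a_2\ge\dots\ge0$. By the cycle index formula, $\mathbb E\Psi/\Lambda$ is the coefficient of $y^m$ in
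$$\exp\Big(\sum_{h\ge1}\frac{y^h}h\operatorname{tr}M^h\Big)=\frac1{1-y}\prod_{i\ge1}\frac1{1-a_iy}.$$
Therefore $\mathbb E\Psi\le\Lambda\prod_{i\ge1}(1-a_i)^{-1}$, which is finite and does not depend on $k$. If $\Lambda<2$, then $\sum_{i\ge1}a_i=\Lambda-1<1$, so $\mathbb E\Psi\le\Lambda/(2-\Lambda)$. Both claims follow from (8). ∎

### 4.4 Above the threshold

**Proof of Proposition 2(b).** Since $\operatorname{tr}M=\infty$, we can choose a finite set $\mathcal F$ of rooted trees, not containing $\bullet$, for which
$$H=\sum_{\tau\in\mathcal F}\big(M(\tau,\tau)-q_\tau\big)$$
is as large as we please. Define vectors in $\mathbb R^{\mathcal F}$ by
$$\xi(\tau)=\sum_{i=1}^m\frac{\mathbf 1_{\tau_i=\tau}-q_\tau}{\sqrt{mq_\tau}},\qquad\zeta(\tau)=\sum_{i=1}^m\frac{\pi^s_\tau(\omega_i)-q_\tau}{\sqrt{mq_\tau}} .$$
Below, limits are taken first as $s\to\infty$ and then as $k\to\infty$.

*A test.* By the central limit theorem, $(\xi,\zeta)$ converges in law to a centered Gaussian pair. Let $V$ and $Q$ be the limiting covariance matrices of $\xi$ and $\zeta$. Since $\pi_\tau$ is a conditional expectation of $\mathbf 1_{Y_t=\tau}$, the cross-covariance is also $Q$, and $0\preceq Q\preceq V\preceq\mathrm{Id}$. Moreover $\operatorname{tr}Q=H$.

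In the limit, $\xi\cdot\zeta$ thus has mean $H$ and variance $\operatorname{tr}(VQ)+\operatorname{tr}(Q^2)\le2H$. For an independent copy $\zeta'$ of $\zeta$, the product $\xi\cdot\zeta'$ has mean 0 and variance $\operatorname{tr}(VQ)\le H$. By Chebyshev's inequality, comparing with $H/2$ separates these two cases with total limiting error at most $12/H$.

*The test can be read from the unlabeled tree.* With probability tending to 1, every $\omega_i$ holds less than half of the vertices. The center of the star is then the unique centroid, and can be identified. Deleting it leaves $\omega_1,\dots,\omega_m$ and the limbs of $\omega_0$.

Sum $\pi^s_\tau$ over all these components, instead of over $\omega_1,\dots,\omega_m$ alone. For $\tau\ne\bullet$, (7) gives $\pi^s_\tau(\beta)\le\theta|\beta|/(e^{t+s}-1)$. The extra terms therefore total at most $\theta|\omega_0|/(e^{t+s}-1)$, whose mean tends to $\theta$. After division by $\sqrt{mq_\tau}$, they change $\zeta$ by $o(1)$ in probability. The same applies to $\zeta'$, computed from an independent copy of $Y_{t+s}(S_k)$.

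Given the $\tau_i$, the vector $\xi$ is fixed. So we have a test between $Y_s(T)$ and $Y_{t+s}(S_k)$. Write $d_s(T)$ for the total variation distance between their laws. Since $H$ is arbitrary,
$$\lim_{k\to\infty}\liminf_{s\to\infty}\mathbb E\,d_s(T)=1.\tag{9}$$

*Return to fixed size.* With $w_N$ and $w_N'$ as in Section 4.3,
$$1-d_s(T)\ge\sum_N\min(w_N,w'_N)\Big(1-\mathrm{TV}\big(\mathrm{UA}(N,S_k),\mathrm{UA}(N,T)\big)\Big).$$
Rescale $N$ by $e^{-t-s}$. By (5), the two size laws converge locally to the densities of $\mathrm{Gamma}(k)$ and $\lambda^{-1}\mathrm{Gamma}(|T|)$. Let $\Omega(k,|T|)$ be the integral of the minimum of these densities. Fatou's lemma and (9) give
$$\mathbb E\big[(1-\delta(S_k,T))\,\Omega(k,|T|)\big]\to0 .$$

The size $|T|$ is a sum of $k$ independent geometric variables of mean $\lambda$, so $(|T|-\lambda k)/\sqrt k$ is tight. When this quantity stays bounded, the two gamma laws have means $k+O(\sqrt k)$ and variances asymptotic to $k$ and $k/\lambda$. The local central limit theorem then keeps $\Omega(k,|T|)$ bounded away from 0. Hence $\delta(S_k,T)\to1$ in probability. ∎

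## 5 Discussion

### 5.1 Comparison to earlier arguments

Section 4.3 is close to the work of Han and Niles-Weed [9] on permutation mixtures. They express a $\chi^2$ divergence as a permanent and bound it by a product of the form $\prod(1-a_i)^{-1}$. In our setting the components of the mixture are themselves random and independent, so the cycle index evaluates the mean of the permanent exactly.

A threshold set by the convergence of a series over unlabeled rooted trees also appears in the work of Ganassali, Massoulié and Semerjian [7] on correlated Galton–Watson trees, where it is Otter's constant.

The union bound in Section 3.1 is in the spirit of the converse for channel resolvability [8]: too few inputs cannot reproduce an output distribution. What makes it work for every seed here is that Proposition 1 has no exceptional shapes.

### 5.2 Open problems

1. Is $\lambda_*=\lambda_c$? Equality would say that no pair of seeds hides a larger size ratio than a star and its typical future. The upper bound on $\lambda_*$ from our proof is very large.
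2. What happens at $\lambda=\lambda_c$? By Proposition 2, the continuous-time version is decided by whether $F(z_c)$ is finite.
3. For seeds of bounded degree, does every ratio above 1 force $\delta\to1$?
4. Is there a finite critical ratio for preferential attachment?

## Appendix A. Bounds on the threshold

We show that $1/12\le z_c<2/9$. This places $\lambda_c$ in $\big[\tfrac12(1+\sqrt{3/2}),\,2\big)\subset(1.11,2)$.

**Lower bound.** Let $|\tau|=j$. By Lemma 3, (6) and $\mathbb Ep_\tau^2\le u(\tau)$,
$$u(\tau)\langle\tau,\tau\rangle=\binom{2j-2}{j-1}\frac{\mathbb Ep_\tau^2}{u(\tau)}\le4^{j-1}.$$
The number of rooted trees with $j$ vertices has exponential growth rate $2.955\ldots<3$ by Otter's theorem [13]. Hence $z_c\ge1/12$.

**Upper bound.** Put $w(\tau)=u(\tau)\langle\tau,\tau\rangle z^{|\tau|}$. Let $\mathcal S$ be the set of rooted trees whose limbs all have at most three vertices, and let $\Sigma=\sum_{\alpha\in\mathcal S}w(\alpha)$.

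Take $\alpha\in\mathcal S$ and $|\beta|\ge4$. Keep only those matchings in (1) that pair $\beta$ with itself. With Fact 2, this gives
$$w(\alpha\circ\beta)\ge(2-1/|\beta|)\,w(\alpha)w(\beta).$$
The map $(\alpha,\beta)\mapsto\alpha\circ\beta$ is injective on such pairs. So for $h\ge4$, the tail $V_h=\sum_{|\tau|\ge h}w(\tau)$ is positive and satisfies $V_h\ge(2-1/h)\,\Sigma\,V_h$. Taking $h$ large, we see that $F(z)=\infty$ whenever $2\Sigma>1$.

If $\alpha\in\mathcal S$ has $m_\beta$ limbs of shape $\beta$, then $u(\alpha)=\prod_\beta(u(\beta)/|\beta|)^{m_\beta}/m_\beta!$. To bound $\langle\alpha,\alpha\rangle$ from below, keep the matchings that pair only isomorphic limbs and leave no limb of size 2 or 3 unmatched. The sum over $\alpha$ then factorizes over the shapes of the limbs:

- Single vertices contribute $\sum_m\frac{z^m}{m!}\sum_i\binom mi^2i!=e^{z/(1-z)}/(1-z)$.
- The two-vertex tree has $u=1$ and $\langle\beta,\beta\rangle=2$, and contributes $(1-3z^2)^{-1}$.
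- Each of the two three-vertex trees has $u=1/2$ and $\langle\beta,\beta\rangle=7$, and contributes $(1-35z^3/6)^{-1}$.

Therefore
$$2\Sigma\ge\frac{2z\,e^{z/(1-z)}}{(1-z)(1-3z^2)(1-35z^3/6)^2}.$$
At $z=2/9$ the right side exceeds $1.01$. By continuity it exceeds 1 at some smaller $z$, so $z_c<2/9$. ∎
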